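# Exact Regret Asymptotics for Bandits with Self-Information Rewards on Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the informational multi-armed bandit of Weinberger and Yemini, each arm is a discrete source whose value is its entropy. We determine the optimal regret, including its leading constant, when the alphabet size $S$ grows with the horizon $t$. We assume a fixed number of arms, gaps bounded away from zero, and a best entropy bounded away from $\log S$. Our lower bounds hold for all uniformly good policies, on average over relabelings of the alphabets. A single UCB algorithm attains them, although we make no claim about its computational cost.

For arbitrary sources, the bounds match when $\log t\gg\sqrt S\log S$. For sources obtained by splitting each letter of a fixed distribution into equally likely parts, they match whenever $\log t\gg\log S$, and we evaluate them. If also $\log t\ll S$, each suboptimal arm costs an explicit constant times $S^{1-1/\gamma}(\log t)^{1/\gamma}$, where $\gamma\in\{3,\frac{13}3,5,\frac{19}3,7,\dots\}$ is determined by Gauss quadrature. For these sources, the fixed-alphabet Lai–Robbins constant is attainable if and only if $\log t\gg S$.

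## I. Introduction

A multi-armed bandit player must sample each inferior arm until it is convinced that the arm is not the best one. For a fixed instance, the cost of doing so is well understood. By round $t$, the arm must be played about $\log t/\mathcal K$ times, where $\mathcal K$ is the smallest Kullback–Leibler divergence from its distribution to one that would make it optimal [2], [3].

Weinberger and Yemini [1] introduced the informational multi-armed bandit (IMAB). Its arms are memoryless sources, and the reward of a symbol is its unobserved self-information. For fixed gaps and alphabet size $S$, their bias-corrected upper confidence bound (UCB) algorithm has regret
$$O\big(S+\log t\,(\log\log t)^2\big).\tag{1}$$
Much of their paper aims to reduce the first term, which they observe to dominate up to horizons of about $\exp(\sqrt S)$. Their lower bounds, however, concern binary alphabets. They do not show how far (1) can be improved when $S$ is large.

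We answer this question by letting $S$ and $t$ grow together. The difficulty of a large alphabet is that the player does not know which letter has which probability. With $n\ll S$ samples, its evidence comes from repeated symbols. A source of higher entropy can imitate the frequencies of pairs, triples, and so on, up to some order $d-1$. The player must then collect about $\log t$ coincidences of order $d$, of which there are about $n^d/S^{d-1}$. The resulting regret is a weighted geometric mean of $S$ and $\log t$.

**Main contributions and paper outline.** Section II defines the model and our notion of optimality. Section III presents a UCB algorithm based on the likelihood of the unlabeled symbol counts. Section IV proves a lower bound that matches the algorithm up to a factor $1+o(1)$ when $\log t\gg\sqrt S\log S$. This holds for arbitrary sources, provided the gaps and $\log S-\max_iH(p_i)$ are bounded away from zero. Section V treats *split sources*, for which it extends the range to $\log t\gg\log S$ and evaluates the optimal regret (Table I). Section VI summarizes the paper. The proofs are in the appendices.

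| Horizon | Optimal number of plays of a suboptimal arm |
|---|---|
| $\log S\ll\log t\ll S$ | $S^{1-1/\gamma}(\log t/\Gamma)^{1/\gamma}$ |
| $\log t\sim\rho S$ | $S\,\theta(\rho)$, a constant factor above $\log t/\mathcal K$ |
| $\log t\gg S$ | $\log t/\mathcal K$ |

*Table I. Results for split sources whose best arm is not uniform, up to a factor $1+o(1)$. The constants are defined in Section V.*

**Related work.** Entropy was considered as a best-arm identification objective in [4]. Worst-case entropy estimation to constant accuracy takes $\Theta(S/\log S)$ samples, and the lower bounds use moment matching [5], [6]. Blanc, Canonne and Waingarten [7] test uniformity within a polylogarithmic factor of the best test that knows the source up to relabeling. These results do not give the leading constant of the regret or its dependence on the horizon.

We borrow several ideas.

- Profile likelihood is due to Orlitsky et al. [8]. Exploiting the small number of profiles is due to Acharya et al. [9], [10].
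- Extremal moment problems for unseen symbols go back to Harris [11]. The matrix modification in Appendix C follows Golub [12].
- Triple coincidences and the scale $S^{2/3}$ arise in generalized uniformity testing [13]. Error exponents on the scale $n^2/S$ were found for uniformity testing by Huang and Meyn [14].
- Our exponent $J$ for $\log t\asymp S$ is a version, with an entropy-constrained composite alternative, of the exponent of Chen and Wang [15] for anonymous detection.

We also use a theorem of Han and Niles-Weed [16] on permutation mixtures.

## II. Problem Formulation

Logarithms are natural, $[S]=\{1,\dots,S\}$, and $u$ is the uniform probability mass function (PMF) on $[S]$. We write $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence, and
$$\Lambda(v)=v\log v,\qquad \mathrm{kl}(x,y)=x\log\frac xy-x+y.$$
The letters $c,C$ denote positive constants that do not depend on $S$ or $t$ and may change from line to line.

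There are $K\ge2$ arms, with $K$ fixed. Arm $i$ has an unknown PMF $p_i$ on $[S]$, where $S\ge2$ is known. Each play of the arm reveals the next symbol of an infinite IID sequence drawn from $p_i$. Let
$$H^*=\max_iH(p_i),\qquad \Delta_i=H^*-H(p_i),\qquad G=\log S-H^*,\qquad L=\log t.$$
If $N_i(t)$ is the number of plays of arm $i$ up to round $t$, the pseudo-regret is $R(t)=\sum_i\Delta_i\,\mathbb EN_i(t)$. The set of PMFs at least as good as the best arm is
$$\mathcal Q=\{q:H(q)\ge H^*\}.$$

A lower bound must exclude policies that simply guess the best arm. We call a policy *uniformly good* if for every $\epsilon>0$ there is $C_\epsilon$ such that
$$R(t)\le C_\epsilon\,(S/\Delta_{\min})^{C_\epsilon}\,t^{\epsilon}\tag{2}$$
for all $S$, all $t$, and all instances with a suboptimal arm. Here $\Delta_{\min}$ is the smallest positive gap. This is the Lai–Robbins condition, with any polynomial dependence on $S$ and the gaps allowed. The bias-corrected UCB algorithm satisfies it by [1, Thm. 2].

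A policy could also have one particular labeling of the letters built into it. We therefore write $\bar{\mathbb E}$ for expectation when the alphabet of each arm is first relabeled by an independent uniform permutation. A lower bound under $\bar{\mathbb E}$ holds for at least one labeling. For policies that ignore the names of the letters, such as those of [1] and ours, it holds for every labeling.

All limits are taken along a sequence of instances and horizons. We say that a sequence $n_i$ is the **optimal sample size** of a suboptimal arm $i$ if both of the following hold:

1. Every uniformly good policy satisfies $\bar{\mathbb E}N_i(t)\ge(1-o(1))n_i$.
2. Algorithm 1 below, which is uniformly good, satisfies $\mathbb EN_i(t)\le(1+o(1))n_i$.

If this holds for every suboptimal arm, the optimal regret is $(1+o(1))\sum_{i:\Delta_i>0}\Delta_in_i$.

## III. An Upper Confidence Bound Algorithm with Profile Likelihoods

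The *profile* $\Phi_n$ of $n$ symbols is the multiset of their nonzero counts. It is a partition of $n$, so it takes at most $e^{3\sqrt n}$ values. For a profile $\phi$ of $n$ symbols, let $\mathbb P_q(\phi)$ be its probability under the source $q$. Let $M(\phi)\le\sqrt{2n}$ be the number of distinct counts in $\phi$, and define
$$\mathrm{pen}(\phi)=(2M(\phi)+2)\log(n+1)\le5\sqrt n\log(n+1),\tag{3}$$
$$U(\phi,\delta)=\max\big\{H(q):\mathbb P_q(\phi)\ge\delta e^{-\mathrm{pen}(\phi)}\big\},$$
with $\max\emptyset=-\infty$. Let $\Phi_{i,n}$ be the profile of the first $n$ symbols of arm $i$.

> **Algorithm 1 (profile UCB).** At round $\tau=1,2,\dots$, set $\delta(\tau)=1/(\tau\log^2(e\tau))$ and play an arm that maximizes the index
> $$\min_{1\le n\le N_i(\tau-1)}U\big(\Phi_{i,n},\delta(\tau)\big).$$
> An arm that has not been played has index $+\infty$.

The algorithm needs only $K$ and $S$. To analyze it, we measure the evidence that a profile provides against $\mathcal Q$ by
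$$\Psi(\phi)=-\log\max_{q\in\mathcal Q}\mathbb P_q(\phi).$$

**Proposition 1.** *Let $\sigma_i=\min\{n:\Psi(\Phi_{i,n})>\log(1/\delta(t))+\mathrm{pen}(\Phi_{i,n})\}$. Under Algorithm 1, every suboptimal arm satisfies $\mathbb EN_i(t)\le\mathbb E\sigma_i+4$.*

The evidence concentrates around its mean, and the mean grows at least linearly up to a small error.

**Lemma 2.** *Fix a suboptimal arm $i$, and let $\psi_n=\mathbb E\Psi(\Phi_{i,n})$.*

*(a) For $y>0$ and either sign,*
$$\mathbb P\big[\pm(\Psi(\Phi_{i,n})-\psi_n)\ge y\big]\le\exp\Big(-\frac{y^2}{2n\log^2(2nS)}\Big).$$

*(b) If $m\le n$, then $\psi_n/n\ge(\psi_m-3\sqrt m)/m$.*

*(c) For every $n$, $\psi_n\le n\log S$. If $n\ge2S/\Delta_i$, then $\psi_n\ge n\Delta_i^2/(8\log^2n)$.*

**Proposition 3.** *There is an absolute constant $C$ such that, with $n_0=C(S/\Delta_i)^C(1+L)^2$,*
$$\sum_{n\ge n_0}\mathbb P[\sigma_i>n]\le C.$$
*In particular, Algorithm 1 is uniformly good.*

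The proofs for this section are in Appendix A.

## IV. A Matching Lower Bound for Arbitrary Sources

A uniformly good policy that abandons an arm after $n$ plays has, in effect, tested its profile against all of $\mathcal Q$.

**Proposition 4.** *Fix a uniformly good policy and a suboptimal arm $i$. Suppose that $G\ge c$ and $\log(nS)=o(L)$. Then there is a $[0,1]$-valued function $T$ of the profile of $n$ symbols such that*
$$\bar{\mathbb E}N_i(t)\ge n\,(1-\mathbb E_{p_i}T),\qquad\max_{q\in\mathcal Q}\mathbb E_qT\le e^{-(1-o(1))L}.\tag{4}$$

Such a policy can stop early with appreciable probability only on profiles whose evidence is nearly $L$. This is also when Algorithm 1 stops.

**Theorem 5.** *Consider any sequence of instances with $G\ge c$ and $\Delta_i\ge c$. Suppose that $L/(\sqrt S\log S)\to\infty$. Then the optimal sample size of arm $i$ is*
$$n_i^*=\min\{n:\mathbb E\Psi(\Phi_{i,n})\ge\log t\}.$$

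The proofs for this section are in Appendix B.

## V. The Optimal Regret for Split Sources

### A. A General Base Alphabet

Fix PMFs $b_1,\dots,b_K$ on an alphabet $[A]$, none of them uniform. Split every letter into $s$ equally likely letters, so that
$$S=As,\qquad p_i(x,j)=b_i(x)/s\quad\text{for }(x,j)\in[A]\times[s].$$
The gaps and $G>0$ do not depend on $s$. Fix a suboptimal arm $i$. By data processing, its Lai–Robbins constant does not depend on $s$ either:
$$\mathcal K=\min_{q\in\mathcal Q}D(p_i\|q)=\min\{D(b_i\|b):H(b)\ge\log A-G\}\in(0,\infty).$$
The fixed-alphabet theory thus predicts the same regret for every $s$.

The *shape* of the arm is the probability measure
$$\pi=\frac1A\sum_{x\in[A]}\delta_{Ab_i(x)}.$$
Let $m_j$ be its $j$th moment, so that $m_1=1$, and let $r\ge2$ be its number of atoms. For $k\le r$, let $\pi_k$ be the $k$-point Gauss quadrature rule of $\pi$. This is the unique $k$-atom measure with moments $m_0,\dots,m_{2k-1}$. Put $G_k=\int\Lambda\,d\pi_k$.

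**Lemma 6.** *We have $0=G_1<G_2<\dots<G_r=G+\Delta_i$. If $G_{k-1}<G<G_k$ and $d=2k-1$, then*
$$m^*=\min\Big\{\int v^d\,d\nu:\ \int v^j\,d\nu=m_j\ \ (0\le j<d),\ \ \int\Lambda\,d\nu\le G\Big\}$$
*is attained among measures $\nu$ on $[0,\infty)$, and $m^*>m_d$.*

Let $k\ge2$ be determined by $G_{k-1}<G\le G_k$, and let $d=2k-1$. In the *regular case* $G<G_k$, define
$$\gamma=d,\qquad\Gamma=\frac{\mathrm{kl}(m_d,m^*)}{d!}.\tag{5}$$
In the *critical case* $G=G_k$ we have $k<r$. Let $\omega$ be the monic polynomial of degree $k$ that vanishes on the atoms of $\pi_k$, and let $\mu=\int\omega^2d\pi>0$. Define
$$\gamma=d+\frac43,\qquad\Gamma=\frac{3\mu}{2(d+2)!}\left(\frac{\mu(d+1)(d+2)}{m_d}\right)^{1/3}.\tag{6}$$

For sample sizes proportional to $S$, let $f_\theta=\int\mathrm{Poi}(\theta v)\,d\pi(v)$. For a pair $(V,Z)$ with values in $[0,\infty)\times\{0,1,\dots\}$, put
$$I_\theta(V,Z)=\mathbb E\,D\big(P_{Z|V}\,\|\,\mathrm{Poi}(\theta V)\big),$$
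and define
$$J(\theta)=\inf\big\{I_\theta(V,Z):Z\sim f_\theta,\ \mathbb EV=1,\ \mathbb E\Lambda(V)\le G\big\}.\tag{7}$$
Finally, let $\theta(\rho)=\sup\{\theta:J(\theta)\le\rho\}$.

**Theorem 7.** *Consider split sources with $G>0$. Let $S\to\infty$ and $L/\log S\to\infty$. The optimal sample size of a suboptimal arm is as follows.*

*(i) If $L/S\to0$, it is $S^{1-1/\gamma}(L/\Gamma)^{1/\gamma}$.*

*(ii) If $L/S\to\rho\in(0,\infty)$, it is $S\,\theta(\rho)$. Moreover, $\rho/\mathcal K<\theta(\rho)<\infty$.*

*(iii) If $L/S\to\infty$, it is $L/\mathcal K$.*

The proofs are in Appendix C. The theorem has three consequences for split sources.

First, for $\log S\ll L\le S/\log^2S$, the contribution of an arm to (1) can be reduced by a factor of order $(S/L)^{1/\gamma}$, and by no more.

Second, all the exponents $2k-1$ and $2k+\frac13$ with $k\ge2$ occur, because $b_i$ and $G\in(0,G_r)$ can be chosen freely. Taking $L=\log^2S$ shows that, for any $\epsilon>0$, no uniformly good policy has regret $O(S^{1-\epsilon}\,\mathrm{polylog}\,t)$ on all split sources and labelings.

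Third, passing to subsequences shows that the value $L/\mathcal K$ is attainable if and only if $L/S\to\infty$. The fixed-alphabet asymptotics therefore require a horizon that is more than exponential in $S$.

### B. The Bernoulli Case

Let $A=2$ and $w=|1-2b_i(1)|$. Then $r=2$, so we are always in the regular case with $\gamma=3$, and $m_3=1+3w^2$. The minimizer in Lemma 6 has atoms $1-w/y$ and $1+wy$, with weights $y^2/(1+y^2)$ and $1/(1+y^2)$. Here $y>1$ is chosen so that $\int\Lambda\,d\nu=G$. Hence $m^*=m_3+w^3(y-1/y)$, and for $\log S\ll\log t\ll S$ the optimal sample size is
$$\left(\frac{6\,S^2\log t}{\mathrm{kl}(m_3,m^*)}\right)^{1/3}.$$

For example, let arm $i$ be uniform on half of the alphabet, and let $G=\frac35\log3-\frac25\log2$. Then $w=1$, $y=2$, $m_3=4$ and $m^*=11/2$. The arm must be played about $2.98\,S^{2/3}\log^{1/3}t$ times, whereas the fixed-alphabet formula gives about $10.2\log t$.

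A term of order $S^{2/3}\log^{1/3}t$, up to logarithms in $S$, also appears in [1, Thm. 11], alongside terms that are at least linear in $S$ for these sources. For split Bernoulli sources in this range, $S^{2/3}\log^{1/3}t$ is the true order of the regret.

## VI. Summary

We have determined the leading term of the optimal IMAB regret for growing alphabets, when the gaps and $G$ are bounded away from zero. The result covers arbitrary sources for $\log t\gg\sqrt S\log S$, and split sources for $\log t\gg\log S$. For split sources, the regret grows as a fractional power of $\log t$ until the horizon is exponential in $S$. We have not treated horizons polynomial in $S$, a uniform best arm, or efficient computation of the index.

## Appendix A: Proofs for Section III

For a PMF $q$ and a sample size $n$, put $q'=(1-\frac1{2n})q+\frac1{2n}u$. Bernoulli's inequality and concavity of the entropy give
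$$q'^{\otimes n}\ge\tfrac12q^{\otimes n},\qquad\min_xq'(x)\ge\frac1{2nS},\qquad H(q')\ge H^*+\frac G{2n}\ \ \text{if }q\in\mathcal Q.\tag{8}$$

**Proof of Proposition 1.** A profile of $n$ symbols with $M$ distinct counts is specified by $M$ pairs (count, multiplicity) in $[n]^2$. There are at most $n^{2M}/M!$ such profiles, so
$$\sum_{n\ge1}\sum_\phi e^{-\mathrm{pen}(\phi)}\le(e-1)\sum_{n\ge1}(n+1)^{-2}<2.$$
Fix an optimal arm $i^*$. Its index at round $\tau$ is below $H^*$ only if, for some $n$,
$$\mathbb P_{p_{i^*}}(\Phi_{i^*,n})<\delta(\tau)e^{-\mathrm{pen}(\Phi_{i^*,n})}.$$
This has probability at most $2\delta(\tau)$. The expected number of such rounds is at most $2\sum_\tau\delta(\tau)\le4$.

Since $\delta(\cdot)$ is decreasing, after $\sigma_i$ plays the index of arm $i$ is below $H^*$ at every round $\tau\le t$. Any further play must occur in one of the rounds just counted. ∎

**Proof of Lemma 2.** (a) Suppose that two sequences differ in one position and have profiles $\phi$ and $\phi'$. Sequences with the same profile differ only by reordering and relabeling. Hence every sequence $x$ with profile $\phi$ is one substitution away from some sequence $x'$ with profile $\phi'$.

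By (8), $q^{\otimes n}(x)\le4nS\,q'^{\otimes n}(x')$. Each $x'$ has at most $nS$ neighbors, so $\mathbb P_q(\phi)\le(2nS)^2\,\mathbb P_{q'}(\phi')$. Since $q\in\mathcal Q$ implies $q'\in\mathcal Q$, we obtain $|\Psi(\phi)-\Psi(\phi')|\le2\log(2nS)$. McDiarmid's inequality gives the claim.

(b) Fix a profile $\phi$ of $n$ symbols, and let $q\in\mathcal Q$ attain $\Psi(\phi)$. Let $W$ be $q^{\otimes n}$ conditioned on $\Phi_n=\phi$, and let $W_m$ be its marginal on the first $m$ coordinates. Since $W$ is exchangeable, $H(W)/n\le H(W_m)/m$. Therefore
$$\Psi(\phi)=D(W\|q^{\otimes n})\ge\frac nmD(W_m\|q^{\otimes m}).$$
Let $\kappa(\cdot|\phi)$ be the law of the profile of $m$ symbols drawn without replacement from a sequence with profile $\phi$. Under every IID source, this is the conditional law of $\Phi_m$ given $\Phi_n=\phi$. By data processing and the bound on the number of profiles,
$$D(W_m\|q^{\otimes m})\ge\sum_{\phi'}\kappa(\phi'|\phi)\log\frac{\kappa(\phi'|\phi)}{\mathbb P_q(\phi')}\ge\sum_{\phi'}\kappa(\phi'|\phi)\Psi(\phi')-3\sqrt m.$$
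Averaging over $\phi$ under $p_i$ proves the claim.

(c) The upper bound follows from $u\in\mathcal Q$. For the lower bound, the plug-in entropy $\hat H$ is a function of the profile. For every $q$ and $n\ge2$, it satisfies [17], [18]
$$H(q)-\frac Sn\le\mathbb E_q\hat H\le H(q),\qquad\mathbb P_q\big[\hat H\le\mathbb E_q\hat H-y\big]\le e^{-ny^2/(2\log^2n)}.$$
It follows that
$$\Psi(\phi)\ge\frac{n\,\big(H^*-S/n-\hat H(\phi)\big)_+^2}{2\log^2n}.$$
Take expectations, and use Jensen's inequality and $\mathbb E_{p_i}\hat H\le H(p_i)$. ∎

**Proof of Proposition 3.** Note that $S/\Delta_i\ge S/\log S\ge\sqrt S$. If $C$ is large enough, then by Lemma 2(c) and (3), every $n\ge n_0$ satisfies
$$n\ge S,\qquad\psi_n\ge n^{0.9},\qquad\log(1/\delta(t))+\mathrm{pen}(\Phi_{i,n})\le\tfrac12n^{0.9}.$$
Lemma 2(a) gives $\mathbb P[\sigma_i>n]\le\exp(-n^{0.8}/(8\log^2(2n^2)))$, which is summable. Proposition 1 and $\Delta_i\le\log S$ then imply (2). ∎

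## Appendix B: Proofs for Section IV

**Proof of Proposition 4.** The event $\{N_i(t)\le n\}$ depends on arm $i$ only through its first $n$ symbols. After random relabeling, and given their profile $\phi$, these symbols are uniform over the sequences with profile $\phi$. Let $T(\phi)$ be the probability of $\{N_i(t)\le n\}$ when they have this uniform law. The function $T$ does not depend on the PMF of arm $i$, and the first inequality in (4) is immediate.

Now let $q\in\mathcal Q$, and replace $p_i$ by $q'$. By (8), arm $i$ becomes the unique best arm, and every other arm has gap at least $G/(2n)$. Eventually $n\le t/2$, so (2) gives
$$\frac G{2n}\cdot\frac t2\cdot\mathbb E_{q'}T\le C_\epsilon(2nS/G)^{C_\epsilon}t^\epsilon.$$
Since $\mathbb E_qT\le2\mathbb E_{q'}T$, $\log(nS)=o(L)$, and $\epsilon$ is arbitrary, the second inequality follows. ∎

**Proof of Theorem 5.** Write $n^*=n_i^*$. By Lemma 2(c),
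$$L/\log S\le n^*\le C(S+L\log^2L).$$
The assumption on $L$ therefore gives $n^*\to\infty$ and
$$\varepsilon^*:=\frac{\sqrt{n^*}\log(2n^*S)}{L}\to0.$$
Fix $\epsilon\in(0,1)$.

*Lower bound.* Let $m=\lfloor(1-\epsilon)(n^*-1)\rfloor$. Since $\psi_{n^*-1}<L$, Lemma 2(b) gives $\psi_m\le(1-\epsilon+o(1))L$. By Lemma 2(a), $\Psi(\Phi_{i,m})\le(1-\epsilon/2)L$ with probability tending to one.

Apply Proposition 4 with sample size $m$. Every profile satisfies
$$T(\phi)e^{-\Psi(\phi)}\le\max_{q\in\mathcal Q}\mathbb E_qT\le e^{-(1-o(1))L}.$$
Hence $\mathbb E_{p_i}T\to0$, and $\bar{\mathbb E}N_i(t)\ge(1-o(1))m$.

*Upper bound.* Let $n=yn^*$ with $y\ge1+\epsilon$. Lemma 2(b) gives $\psi_n\ge y(L-3\sqrt{n^*})$. Also $\sqrt n\log(2nS)\le Cy^{3/4}\varepsilon^*L$. By (3), eventually and uniformly in $y$,
$$\psi_n-\log(1/\delta(t))-\mathrm{pen}(\Phi_{i,n})\ge\epsilon yL/3.$$
Lemma 2(a) now gives $\mathbb P[\sigma_i>n]\le\exp(-c\epsilon^2\sqrt y/\varepsilon^{*2})$. The sum of these probabilities over $n\ge(1+\epsilon)n^*$ is $o(n^*)$. By Proposition 1, $\mathbb EN_i(t)\le(1+\epsilon+o(1))n^*$.

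Letting $\epsilon\downarrow0$ completes the proof. ∎

## Appendix C: Proofs for Section V

### 1. Quadrature

**Proof of Lemma 6.** For $k\le r$, let $\mathbf T_k$ be the $k\times k$ Jacobi matrix of $\pi$. Its entries are $\int v\,h_j(v)h_l(v)\,d\pi$, where $h_0,\dots,h_{k-1}$ are the orthonormal polynomials of $\pi$. It is positive semidefinite and tridiagonal, with nonzero off-diagonal entries. Its spectral measure at the first basis vector $e_1$ is $\pi_k$ [12]. In particular $\pi_1=\delta_1$ and $\pi_r=\pi$, which gives the values of $G_1$ and $G_r$.

For $k\ge2$ and $y\ge0$, let $\nu_y$ be the spectral measure at $e_1$ of $\mathbf T_k+ye_ke_k^\top$. It has $k$ atoms. These are positive when $y>0$, because an eigenvector of $\mathbf T_k$ cannot have last coordinate zero. They are also positive when $y=0$ and $k<r$, because a nonzero polynomial of degree below $k$ cannot vanish at all the positive atoms of $\pi$.

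Expand the moments of $\nu_y$ as sums over walks from $1$ to $1$. A walk that uses the diagonal entry at $k$ has length at least $d=2k-1$. Hence, for a constant $c_0>0$,
$$\int v^jd\nu_y=m_j\quad(j<d),\qquad\int v^dd\nu_y=m_d+c_0y.\tag{9}$$
As $y\to\infty$, the Schur complement formula shows that the $(1,1)$ entry of the resolvent converges to that of $\mathbf T_{k-1}$. Thus $\nu_y\to\pi_{k-1}$ weakly. The second moment of $\nu_y$ is constant, so $\int\Lambda\,d\nu_y$ is continuous in $y$ and tends to $G_{k-1}$.

When the atoms of $\nu_y$ are positive, let $Q_y$ be the polynomial of degree at most $d$ that matches $\Lambda$ and $\Lambda'$ at those atoms. On $(0,\infty)$ we have $\Lambda^{(d+1)}>0$ and $\Lambda^{(d)}<0$. The Hermite interpolation formula therefore shows that $Q_y\le\Lambda$ on $[0,\infty)$, and that the coefficient of $v^d$ in $Q_y$ equals $\Lambda^{(d)}(v_0)/d!<0$ for some $v_0$ between the extreme atoms. Write this coefficient as $-1/\alpha_y$. For $0\le y'<y$,
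$$\int\Lambda\,d\nu_{y'}\ge\int Q_y\,d\nu_{y'}=\int\Lambda\,d\nu_y+\frac{c_0(y-y')}{\alpha_y}.\tag{10}$$
So $\int\Lambda\,d\nu_y$ decreases strictly from $G_k$ to $G_{k-1}$.

If $G_{k-1}<G\le G_k$, let $y^*\ge0$ solve $\int\Lambda\,d\nu_{y^*}=G$. Put $\alpha=\alpha_{y^*}$ and $P_0=\alpha(G-Q_{y^*})$. Then
$$P_0\text{ is monic of degree }d,\qquad P_0\ge\alpha(G-\Lambda),\qquad\int P_0\,d\nu_{y^*}=0.\tag{11}$$
Every measure $\nu$ that is feasible in the lemma has $\int P_0\,d\nu\ge0$. Hence $\nu_{y^*}$ is a minimizer, and $m^*=m_d+c_0y^*$. In the regular case $y^*>0$. ∎

### 2. Reduction of Theorem 7 to two testing statements

Write $p=p_i$, and let $n^\circ$ be the claimed sample size. Then $n^\circ\to\infty$ and $n^\circ=O(S+L)$. In case (ii), this uses the bounds on $\theta(\rho)$ proved in Part 5. It suffices to prove the following for each small $\epsilon>0$.

**(Converse)** Let $n=\lfloor(1-2\epsilon)n^\circ\rfloor$, and let $T$ be a $[0,1]$-valued function of $\Phi_n$. Along any subsequence on which $\mathbb E_pT$ is bounded away from zero, eventually
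$$\max_{q\in\mathcal Q}\mathbb E_qT\ge e^{-(1-c)L}.$$

**(Direct)** Let $n=\lceil(1+\epsilon)n^\circ\rceil$. There is a set $\mathcal E$ of profiles such that eventually
$$\max_{q\in\mathcal Q}\mathbb P_q(\mathcal E)\le e^{-(1+c)L},\qquad\mathbb P_p(\mathcal E^c)\le e^{-cL}.$$

The converse statement and Proposition 4 force $\mathbb E_pT\to0$, which gives the lower bound.

For the upper bound, note that $\Psi\ge(1+c)L$ on $\mathcal E$. We claim that $\mathrm{pen}(\Phi_{i,n})=o(L)$, except with probability $1/n_0$. If $L\ge S^{2/3}$, this follows from (3). Otherwise we are in case (i), and $n/S\le S^{-c}$. Some count is at least $j$ with probability at most $S(An/S)^j$, which is below $1/n_0$ for a large constant $j$. When all counts are below $j$, the penalty is $O(\log S)=o(L)$. This proves the claim.

Thus $\mathbb P[\sigma_i>n]\le e^{-cL}+1/n_0$. Since $n_0=e^{o(L)}$, Proposition 3 gives
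$$\mathbb E\sigma_i\le n+n_0\,\mathbb P[\sigma_i>n]+C=n+O(1).$$
Proposition 1 completes the reduction.

*Poisson sampling.* In cases (i) and (ii) we use independent counts $Z_x\sim\mathrm{Poi}(\theta v_x)$ for $x\in[S]$. Given their total, these are multinomial counts from the PMF $q_v=v/\sum_xv_x$. With bars denoting averages over $x$,
$$\log S-H(q_v)=\overline{\Lambda(v)}/\bar v-\log\bar v.\tag{12}$$

For the direct statement, take $\theta=(1+\epsilon)n^\circ/S$ and $v=Sq$. The total equals $n$ with probability at least $c/\sqrt n=e^{-o(L)}$. It therefore suffices to find a permutation-invariant event with the required probabilities in the Poisson model.

For the converse statement, take $\theta=(1-\epsilon)n^\circ/S$. Let $F(Z)$ be the mean of $T$ over $n$ symbols drawn without replacement from those counted by $Z$. Set $F=0$ if there are fewer than $n$ symbols. Then $F$ is permutation invariant, and
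$$\mathbb E[F\mid v]\le\mathbb E_{q_v}T,\qquad\mathbb E[F\mid v=Sp]=(1-o(1))\,\mathbb E_pT.\tag{13}$$

We use the following result [16, Cor. 1.3(4)]. Take independent Poisson variables with means in $[0,M]$ and permute them uniformly at random. The $\chi^2$ divergence of their joint law from the product of its marginals is bounded by a constant that depends only on $M$.

Since $\theta$ is bounded, this result, (13) and the Cauchy–Schwarz inequality give
$$\mathbb E_{f_\theta^{\otimes S}}F\ge c.\tag{14}$$

### 3. Case (i): converse statement

Here $\theta\to0$ and $S\Gamma\theta^\gamma=(1-\epsilon)^\gamma L$. Write $f=f_\theta$. We draw the $v_x$ IID from a measure $\nu$ chosen below. The counts are then IID with law $\tilde f=\int\mathrm{Poi}(\theta v)\,d\nu$.

For a small fixed $\lambda>0$, let
$$\kappa_\lambda(x,y)=\frac{x^{1+\lambda}y^{-\lambda}-(1+\lambda)x+\lambda y}{\lambda}.$$
This function is homogeneous of degree one and tends to $\mathrm{kl}(x,y)$ as $\lambda\downarrow0$. As $x/y\to1$, it is asymptotic to $\frac{1+\lambda}2(x-y)^2/y$.

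We have $\sum_zf(z)^{1+\lambda}\tilde f(z)^{-\lambda}=1+\lambda\sum_z\kappa_\lambda(f(z),\tilde f(z))$. Hölder's inequality, (13) and (14) therefore give
$$\max_{q\in\mathcal Q}\mathbb E_qT+\mathbb P[q_v\notin\mathcal Q]\ \ge\ \mathbb E_{\tilde f^{\otimes S}}F\ \ge\ c\exp\Big(-S\sum_z\kappa_\lambda\big(f(z),\tilde f(z)\big)\Big).\tag{15}$$
It suffices to make the sum at most $(1+\epsilon)\Gamma\theta^\gamma$, while keeping $\mathbb P[q_v\notin\mathcal Q]\le e^{-L}$.

*Regular case.* Take $\nu=\nu_y$ with a fixed $y>y^*$. It has mean one and $\int\Lambda\,d\nu<G$. By (12) and Hoeffding's inequality, $\mathbb P[q_v\notin\mathcal Q]\le Ce^{-cS}\le e^{-L}$.

We expand the exponential in $f(z)=\frac{\theta^z}{z!}\int v^ze^{-\theta v}d\pi$, and likewise in $\tilde f(z)$.

- For $z<d$, (9) gives $f(z)-\tilde f(z)=O(\theta^d)$. The contribution is $O(\theta^{2d-z})=O(\theta^{d+1})$.
- The term $z=d$ contributes $\frac{\theta^d}{d!}\big(\kappa_\lambda(m_d,m_d+c_0y)+o(1)\big)$.
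- For $z>d$, both probabilities lie between $c\,\theta^z/z!$ and $(C\theta)^z/z!$. The total contribution is $O(\theta^{d+1})$.

Choosing $y$ close to $y^*$ and $\lambda$ small gives the required bound.

*Critical case.* Put
$$B=\left(\frac{\mu(d+1)(d+2)}{m_d\,\theta^2}\right)^{1/3},\qquad\xi=\frac{\mu B\theta^{d+2}}{(d+2)!}=\frac{\mu^2\theta^d}{d!\,m_dB^2}.\tag{16}$$
Then $B\asymp\theta^{-2/3}$ and $\Gamma\theta^\gamma=\frac32\xi$. Take
$$\nu=(1-w)\nu_\theta+w\delta_B,\qquad w=\mu B^{-d-1},$$
where $\nu_\theta$ is the measure $\nu_y$ at $y=\theta$.

By (10), $\int\Lambda\,d\nu_\theta\le G-c\theta$. Adding the atom at $B$ changes the means of $v$ and $\Lambda(v)$ by $O(B^{-d}\log B)=o(\theta)$. Under $\nu$, both variables have bounded variance and are bounded by $B\log B=o(1/\theta)$. By (12) and Bernstein's inequality,
$$\mathbb P[q_v\notin\mathcal Q]\le Ce^{-cS\theta^2}\le e^{-L}.$$

Since $\mu=m_{d+1}-\int v^{d+1}d\pi_k$, the moments $\tilde m_j$ of $\nu$ satisfy
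$$\tilde m_j-m_j=O(B^{j-d-1})\quad(j<d),\qquad\tilde m_d-m_d=\frac\mu B+O(\theta),$$
$$\tilde m_{d+1}-m_{d+1}=O(\theta),\qquad\tilde m_{d+2}\sim\mu B.$$
We expand the Poisson probabilities through order $\theta^{d+1}$. The remainder is $O(\theta^{d+2}B)=O(\theta^{d+4/3})$.

- For $z<d$, the difference of the probabilities is $O(\theta^{(2d+2+z)/3})$. The contribution is $O(\theta^{(4d+4-z)/3})=O(\theta^{d+5/3})$.
- For $z=d$, the difference is asymptotic to $\theta^d\mu/(d!\,B)$. By (16), the contribution is $(\frac{1+\lambda}2+o(1))\xi$.
- For $z=d+1$, the difference is $O(\theta^{d+4/3})$. The contribution is $O(\theta^{d+5/3})$.
- For $z=d+2$, we have $\tilde f(z)\sim\xi$, because $\theta B\to0$, and $f(z)=o(\xi)$. The contribution is $(1+o(1))\xi$.
- For $z>d+2$, use $\kappa_\lambda(x,y)\le y+x^{1+\lambda}y^{-\lambda}/\lambda$, together with $f(z)\le(C\theta)^z/z!$ and $\tilde f(z)\ge c\,\theta^z/z!$. The total contribution is $O(\theta^{d+3}B^2)=O(\theta^{d+5/3})$.

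The sum in (15) is thus $(\frac{3+\lambda}2+o(1))\xi$. Choosing $\lambda$ small gives the required bound.

### 4. Case (i): direct statement

Now $S\Gamma\theta^\gamma=(1+\epsilon)^\gamma L\ge(1+3\epsilon)L$. Suppose that a polynomial $P(v)=\sum_za_zv^z$ satisfies $P\ge\alpha(G-\Lambda)$ on $[0,\infty)$. For $\beta>0$, define
$$g(z)=1-\beta a_zz!\,\theta^{-z},\qquad Y=\sum_x\log g(Z_x),$$
where $a_z=0$ beyond the degree of $P$. Our choices below make $g$ positive.

If $Z\sim\mathrm{Poi}(\theta v)$, then
$$\mathbb Eg(Z)=1-\beta e^{-\theta v}P(v)\le\exp\big(-\alpha\beta(G-\Lambda(v))+C\beta\theta\big).$$
Here we used $(1-e^{-\theta v})(G-\Lambda(v))\le\theta v(G-\Lambda(v))_+\le C\theta$. For $q\in\mathcal Q$ and $v=Sq$, we have $\sum_x(G-\Lambda(v_x))=S(H(q)-H^*)\ge0$. Hence
$$\mathbb E_qe^Y\le e^{CS\beta\theta}.\tag{17}$$
Under $p$,
$$\frac{\mathbb E_pY}S=-\beta\int e^{-\theta v}P\,d\pi+\sum_zf_\theta(z)\big[\log g(z)-g(z)+1\big].\tag{18}$$

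*Regular case.* Take $P=P_0$ from (11), and $\beta=(1-m_d/m^*)\theta^d/d!$. Then $g(d)=m_d/m^*$, and $g(z)=1+O(\theta^{d-z})$ for $z<d$. Also $\int P\,d\pi=m_d-m^*$. Substituting in (18) gives
$$\frac{\mathbb E_pY}S=\frac{\theta^d}{d!}\big(\mathrm{kl}(m_d,m^*)+o(1)\big)=(1+o(1))\Gamma\theta^\gamma.$$

*Critical case.* Fix a small $\eta>0$, and let $B$ and $\xi$ be as in (16). Take
$$P=P_0+\omega^2\cdot\Big(\frac v{B^2}-\frac{2(1-\eta)}B\Big),\qquad\beta=\frac{(1-\eta)B^2\theta^{d+2}}{(d+2)!}.$$

We first check that $P\ge\alpha(G-\Lambda)$. By the Hermite remainder formula, $P_0-\alpha(G-\Lambda)=\omega^2h$, where $h$ is bounded below by a positive constant on each bounded subset of $[0,\infty)$. Comparing leading terms shows that $vh(v)\to1$ as $v\to\infty$. Choose $v_1$ so that $h(v)\ge(1-\eta)^2/v$ for $v\ge v_1$. The inequality
$$h(v)+v/B^2\ge2(1-\eta)/B$$
then holds for $v\ge v_1$ by the arithmetic–geometric mean inequality. It holds for $v\le v_1$ once $B$ is large. This proves the required bound on $P$.

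The coefficients of $P$ are bounded, and satisfy $a_{d+2}=B^{-2}$, $a_{d+1}=O(1/B)$ and $a_d=1+o(1)$. Since $\beta\asymp\theta^{d+2/3}$,
$$g(d+2)=\eta,\qquad g(d+1)=1+O(\theta^{1/3}),\qquad g(z)=1+O(\theta^{d-z+2/3})\quad(z\le d).$$

We have $\int P_0\,d\pi=\int P_0\,d\pi_k=0$. The first term of (18) is therefore
$$\beta\big(2(1-\eta)\mu/B+O(\theta)\big)=\big(2(1-\eta)^2+o(1)\big)\xi.$$
In the sum in (18), the term $z=d$ equals
$$-(1+o(1))\tfrac12m_d\,d!\,\beta^2\theta^{-d}=-\big(\tfrac12(1-\eta)^2+o(1)\big)\xi,$$
and the other terms are $O(\theta^{d+5/3})$. Hence $\mathbb E_pY/S=((1-\eta)^2+o(1))\Gamma\theta^\gamma$.

*Conclusion in both cases.* With $\eta$ small, eventually $\mathbb E_pY\ge(1+2\epsilon)L$. The summands of $Y$ are bounded, and its variance under $p$ is at most
$$S\sum_zf_\theta(z)\log^2g(z)=O(S\theta^\gamma)=O(L).$$
Let $\mathcal E=\{Y\ge(1+\epsilon)L\}$. Bernstein's inequality gives $\mathbb P_p(\mathcal E^c)\le e^{-cL}$. Since $S\beta\theta=o(L)$, (17) and Markov's inequality give $\mathbb P_q(\mathcal E)\le e^{-(1+\epsilon-o(1))L}$, uniformly over $q\in\mathcal Q$.

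### 5. Case (ii)

*Compactness.* Consider pairs $(V_j,Z_j)$ that satisfy the two constraints on $V$ in (7), and suppose that the law of $Z_j$ converges to $f_\theta$. Their laws are tight, and the bound on $\mathbb E\Lambda(V_j)$ makes the $V_j$ uniformly integrable. Every weak limit point is therefore feasible in (7). By continuity of the Poisson kernel and lower semicontinuity of divergence,
$$\liminf_jI_\theta(V_j,Z_j)\ge J(\theta),\tag{19}$$
and the infimum in (7) is attained.

*Properties of $J$.* Let $b^\star$ attain $\mathcal K$. Take $X$ uniform on $[A]$ and $V=Ab^\star(X)$. Given $X=x$, let $Z$ have law $W_x=\mathrm{Poi}(\theta Ab_i(x))$. This pair is feasible, and by convexity
$$J(\theta)\le\frac1A\sum_xD\big(W_x\,\|\,\mathrm{Poi}(\theta Ab^\star(x))\big)=\theta\mathcal K.\tag{20}$$

If $J(\theta)=0$, identifiability of Poisson mixtures would force the minimizing $V$ to have law $\pi$. This is infeasible, so $J(\theta)>0$.

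Given a feasible pair at $\theta_1+\theta_2$, split $Z$ binomially into $Z_1+Z_2$ in the proportions $\theta_1:\theta_2$. Then $Z_j\sim f_{\theta_j}$. The split preserves the conditional divergence and turns its reference law into a product. Hence $J(\theta_1+\theta_2)\ge J(\theta_1)+J(\theta_2)$. It follows that $J$ is strictly increasing and unbounded, so $\theta(\rho)<\infty$.

To improve (20), choose letters $x,x'$ with $b_i(x)>b^\star(x)$ and $b_i(x')<b^\star(x')$. Move mass $\eta$ from $1$ to $0$ in $W_x$, and from $0$ to $1$ in $W_{x'}$. This preserves the law of $Z$. At $\eta=0$, the right derivative of the sum in (20) is
$$\log\frac{b_i(x')}{b^\star(x')}-\log\frac{b_i(x)}{b^\star(x)}\in[-\infty,0).$$
At $\theta=\rho/\mathcal K$, a fixed small $\eta$ therefore gives a cost below $\rho$. This cost is continuous in $\theta$, so $\theta(\rho)>\rho/\mathcal K$.

*Converse statement.* Here $\theta=(1-\epsilon)\theta(\rho)$, so some feasible pair has $I_\theta(V,Z)<\rho'<\rho$. Replace $V$ by $(1-\eta)V+\eta$. This gives $\mathbb E\Lambda(V)\le(1-\eta)G<G$, and increases $I_\theta$ by at most $\theta\log\frac1{1-\eta}+\theta\eta$. For small $\eta$, we still have $I_\theta<\rho'$.

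Let $\mathsf P$ be the law of this pair, and let $\mathsf Q$ have the same $V$-marginal with $Z\mid V\sim\mathrm{Poi}(\theta V)$. For $S$ IID pairs, let $\mathcal B$ be the event that
$$q_V\in\mathcal Q\qquad\text{and}\qquad\sum_x\log\frac{d\mathsf P}{d\mathsf Q}(V_x,Z_x)\le S\rho'.$$
By (12) and the law of large numbers, $\mathsf P^{\otimes S}(\mathcal B)\to1$. By (13) and (14),
$$\max_{q\in\mathcal Q}\mathbb E_qT\ge\mathbb E_{\mathsf Q^{\otimes S}}[F1_{\mathcal B}]\ge e^{-S\rho'}\,\mathbb E_{\mathsf P^{\otimes S}}[F1_{\mathcal B}]\ge ce^{-S\rho'}.$$
This suffices because $L\sim\rho S$.

*Direct statement.* Here $\theta=(1+\epsilon)\theta(\rho)$, so $J(\theta)>\rho'>\rho$ for some $\rho'$. By (19), there are $z_0$ and $\eta>0$ with the following property: $I_\theta(V,Z)\ge\rho'$ whenever $V$ satisfies its two constraints and the law of $Z$ belongs to the convex set
$$\mathcal C=\{f:|f(z)-f_\theta(z)|\le\eta\text{ for all }z\le z_0\}.$$
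Let $\mathcal E$ be the event that the empirical distribution of the $S$ counts belongs to $\mathcal C$. Under $p$, this empirical distribution has mean $f_\theta$. Hoeffding's inequality gives $\mathbb P_p(\mathcal E^c)\le Ce^{-cS}$.

For $q\in\mathcal Q$, let $\Pi$ be the product law of the counts. If $\Pi(\mathcal E)>0$, let $W$ be $\Pi$ conditioned on $\mathcal E$, with marginals $W_x$. Let $Z\sim W$, and let $X$ be independent and uniform on $[S]$. The law of $Z_X$ is an average of members of $\mathcal C$, so it belongs to $\mathcal C$. Therefore
$$-\log\Pi(\mathcal E)=D(W\|\Pi)\ge\sum_xD\big(W_x\,\|\,\mathrm{Poi}(\theta Sq(x))\big)\ge S\,I_\theta\big(Sq(X),Z_X\big)\ge S\rho'.$$

### 6. Case (iii)

*Converse statement.* Let $q\in\mathcal Q$ be the split version of $b^\star$. Under $p$, the log-likelihood ratio of $n$ symbols is $n(\mathcal K+o(1))$ in probability. A change of measure gives $\mathbb E_qT\ge ce^{-n(\mathcal K+o(1))}$, and $n\mathcal K\le(1-2\epsilon)L$.

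*Direct statement.* By compactness and lower semicontinuity, there is $\eta>0$ such that $D(b'\|b)\ge(1-\epsilon/3)\mathcal K$ whenever $\|b'-b_i\|_1\le\eta$ and $H(b)\ge\log A-G$.

Let $\mathcal E$ be the event that some $s$-to-one map from $[S]$ to $[A]$ sends the empirical PMF to within $\eta$ of $b_i$. This event depends only on the profile. By Hoeffding's inequality, $\mathbb P_p(\mathcal E^c)\le Ce^{-cn}$.

Every such map sends $q\in\mathcal Q$ to a PMF with entropy at least $H(q)-\log s\ge\log A-G$. A union bound over maps and types gives
$$\mathbb P_q(\mathcal E)\le A^S(n+1)^Ae^{-n(1-\epsilon/3)\mathcal K}\le e^{-(1+c)L},$$
because $S=o(L)$ and $n\mathcal K\ge(1+\epsilon)L$. This completes the proof of Theorem 7. ∎
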